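# History-Independent Dynamic Decision Trees With Worst-Case Update Time Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known fast algorithms for maintaining a near-greedy decision tree under insertions and deletions keep outdated splits. Their tree therefore depends on the order of the updates, and on examples that have been deleted. We ask whether this is necessary, and show that the answer depends on randomness. We give an algorithm whose tree is a function of the current dataset and a short random seed only. Every split has Gini gain within $\beta$ of the optimum. Against an oblivious adversary, with high probability, every update takes time $\tilde O(d\,\alpha^{-2}\beta^{-1})$, where $d$ is the number of features and $\alpha>\beta$ is the gain that forces a split. Up to logarithmic factors, this is no slower than the history-dependent algorithm of Bressan and Sozio (2024). We then show that the seed cannot be removed. For every $\gamma>0$ there are constants $\alpha,\beta$ for which any deterministic algorithm that maintains such a tree explicitly needs $\Omega(n^{1/3-\gamma})$ time per update, with $n$ examples and $O(\log n)$ features. This bound is unconditional.

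## 1. Introduction

In the fully dynamic model, a multiset $S$ of labeled examples starts empty and undergoes insertions and deletions. After each update, an algorithm must hold a good decision tree for $S$. The classical greedy tree is a difficult target, since one update can change its root and everything below it. Bressan, Damay, and Sozio (2023) therefore relaxed the greedy requirement. We use the formulation of Bressan and Sozio (2024). Let $S_v$ be the examples that reach node $v$, let $G(S_v,\sigma)$ be the Gini gain of a split $\sigma$ on them, and let $G^*(S_v)$ be the largest such gain.

**Definition 1.1 (Feasibility).** Let $0<\beta<\alpha\le1$. A tree is *$(\alpha,\beta)$-feasible* for $S$ if:

1. every node $v$ with $G^*(S_v)\ge\alpha$ is internal, and its split has gain at least $G^*(S_v)-\beta$;
2. every node $v$ with $G^*(S_v)=0$ is a leaf.

Bressan and Sozio (2024) maintain a feasible tree deterministically in worst-case update time $O(d\beta^{-3}\log^4n)$. Their algorithm uses the slack $\beta$ to postpone work: a node keeps its split until enough updates have reached it. As a result, two users who hold the same data may hold different trees. Retraining does not reproduce the maintained tree, and a deleted example can still be the reason for a split. We ask whether a fast algorithm has to behave in this way.

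**Definition 1.2 (History independence).** Consider an algorithm whose only randomness is a seed $R$ drawn at the start. It is *history-independent* if there are maps $T_R$ such that, whenever the current dataset is $S$, the maintained tree is $T_R(S)$. A deterministic algorithm has no seed.

History independence goes back to Micciancio (1997) and Naor and Teague (2001). As in Censor-Hillel et al. (2016), we impose it on the output and not on the working memory. It implies exact unlearning of the tree, because the tree after a deletion is the one obtained by retraining with the same seed. It is a consistency guarantee and not a privacy guarantee; see Kaplan et al. (2026).

Several tree learners reproduce the result of retraining, starting with Utgoff (1989). DaRE (Brophy and Lowd, 2021) and DynFrs (Wang et al., 2025) support deletions, but retrain below a node whose split changes, which can take linear time. HedgeCut (Schelter et al., 2021) stores alternative subtrees at fragile splits of extremely randomized trees, for a limited number of deletions. Hara and Yoshida (2023) randomize the choice of splits to make an offline learner stable under random deletions. To our knowledge, no previous history-independent algorithm combines near-optimal splits with sublinear worst-case update and query time.

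Stability alone does not give a worst-case bound. On a long sequence the root must eventually change, and a history-independent algorithm cannot choose when. The general de-amortization of Bernstein et al. (2019) does not help either. It switches among independent copies according to their backlog, and the backlog depends on the history.

### 1.1. Contributions

**A seeded greedy tree (Section 3).** We define a tree $T_R(S)$ that is feasible for every seed. Each split is selected by a sequence of binary comparisons with small random offsets. Random offsets are a standard tool in replicable learning (Impagliazzo et al., 2022). What we prove is that, with high probability, following *both* outcomes of every close comparison, at all depths, sends each example down only logarithmically many paths.

**A worst-case algorithm (Section 4).** We maintain $T_R(S)$ exactly, in update time $\tilde O(d\alpha^{-2}\beta^{-1})$ with high probability. Like HedgeCut, the algorithm keeps alternative subtrees. It renews them in the background, so that any subtree is complete before it is needed.

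**An unconditional lower bound (Section 5).** Every deterministic history-independent algorithm that maintains an explicit feasible tree needs polynomial update time, even for constant $\alpha$ and $\beta$. This holds for every way of assigning feasible trees to datasets, however expensive it is to compute.

| deterministic | history-independent | update time | |
|---|---|---|---|
| yes | no | $O(d\beta^{-3}\log^4 n)$ | Bressan and Sozio (2024) |
| no | yes | $\tilde O(d\alpha^{-2}\beta^{-1})$ | Theorem 4.1 |
| yes | yes | $\Omega(n^{1/3-\gamma})$ | Theorem 5.1 |

*Table 1.* Worst-case update times for explicit feasible trees. In the last row $d=O(\log n)$, and $\alpha,\beta$ are constants that depend on $\gamma>0$.

## 2. Preliminaries

All proofs are in the Appendix. Examples lie in $\{0,\dots,U-1\}^d\times\{0,1\}$, where $d$ and $U\ge2$ are powers of two without loss of generality. This covers integer and floating-point features. We are given a bound $n\ge2$ on the dataset size, a bound $N$ on the number of updates, and a failure probability $\delta$. Let $\ell=\log(ndUN/(\beta\delta))$. The notation $\tilde O$ hides powers of $\ell$. Machine words have $\Theta(\ell)$ bits, and $\alpha,\beta$ are rationals that fit in $O(1)$ words.

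**Splits.** A split is a function $x\mapsto\mathbb 1[x_j<t]$ with $0\le t<U$. Its *name* is the string of $w=\log_2(dU)$ bits that lists $j$ and then $t$, most significant bit first. Let $\mathcal S_\pi$ be the set of splits whose name starts with $\pi$. For each feature, the thresholds in $\mathcal S_\pi$ form an interval.

**Gains.** Let $\Phi(S)=\min_{a\in[0,1]}\sum_{(x,y)\in S}(y-a)^2$. If $\sigma$ divides $S$ into $S_0$ and $S_1$, let $\Phi(S,\sigma)=\Phi(S_0)+\Phi(S_1)$. The Gini gain is

$$G(S,\sigma)=\frac{\Gamma(S,\sigma)}{|S|},\qquad \Gamma(S,\sigma)=2\big(\Phi(S)-\Phi(S,\sigma)\big),$$

with $G(\emptyset,\sigma)=0$. We use the following form of the smoothness bounds of Bressan et al. (2023).

**Lemma 2.1.** *Let $S\neq\emptyset$.*

1. *If $k$ updates turn $S$ into $S'$, then $|\Gamma(S,\sigma)-\Gamma(S',\sigma)|\le2k$ and $|G(S,\sigma)-G(S',\sigma)|\le3k/|S|$.*
2. *If $\sigma$ and $\sigma'$ disagree on $k$ examples of $S$, then $|G(S,\sigma)-G(S,\sigma')|\le2k/|S|$. In particular, each side of $\sigma$ has at least $G(S,\sigma)|S|/2$ examples.*

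**Explicit trees.** As in Bressan and Sozio (2024), trees are stored explicitly. Memory contains *records*, each holding either a label, or a split and two child pointers. The maintained tree is obtained by following pointers from a designated root. Records may be shared, and memory may contain unreachable records and any auxiliary data.

## 3. A Seeded Greedy Tree

Set

$$\lambda=\frac{\beta}{8(w+1)},\quad h=\Big\lceil\frac{8\ln n}{\alpha}\Big\rceil,\quad H=(h+1)(w+2),\quad \eta=\frac{\lambda}{40H},\quad W=\Big\lceil\log_2\frac{2N(n+1)}{\delta}\Big\rceil .$$

**Estimating the best gain.** Let $M_\pi(S)=\max_{\sigma\in\mathcal S_\pi}G(S,\sigma)$. We use an estimate of $M_\pi(S)$ that is cheap to compute and depends on $S$ only. Let $s=\lceil\eta|S|/2\rceil$. If a feature has values $a_1\le\dots\le a_{|S|}$, its *grid* consists of the thresholds $a_i+1$ with $i$ a multiple of $s$. Let $\hat M_\pi(S)$ be the largest gain of a split in $\mathcal S_\pi$ whose threshold either is on the grid of its feature, or is the smallest threshold of that feature in $\mathcal S_\pi$.

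**Lemma 3.1.** $M_\pi(S)-\eta\le\hat M_\pi(S)\le M_\pi(S)$.

**Addresses.** We name all potential nodes by bit strings. A *segment* consists of the bit 1, the name of a split, and a bit selecting one side of that split. A *node address* is a concatenation of segments; the empty string is the root. An *address* is a node address $v$, or a string $v0$ (meaning that $v$ is a leaf), or a string $v1\pi$ with $|\pi|\le w$. An example *matches* an address $z$ if it lies on the selected side of every complete segment of $z$. We write $S_z$ for the examples of $S$ that match $z$.

The addresses $v$ and $v1\pi$ with $|\pi|<w$ are called *comparisons*. Their *margins* are

$$f_v(S)=G^*(S_v)-\frac\alpha2,\qquad f_{v1\pi}(S)=M_{\pi1}(S_v)-M_{\pi0}(S_v).$$

Note that $G^*$ is $M_\pi$ for empty $\pi$. Define $\hat f$ in the same way, with $\hat M$ in place of $M$. By Lemma 3.1, $|\hat f_z-f_z|\le\eta$.

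**The seed.** Fix a prime $p\ge100HW^2N(n+1)/\delta$ with $O(\ell)$ bits. The seed $R$ consists of independent uniformly random polynomials $\varphi_s,\psi_s$ over $\mathbb F_p$ of degree less than $W$, for $0\le s<H$. It has $\tilde O(1/\alpha)$ bits. The root has key 0, and

$$\mathrm{key}(zb)=\varphi_{|z|}(\mathrm{key}(z))+b \pmod p,\qquad \xi_z=\frac{\lambda}{p}\,\psi_{|z|}(\mathrm{key}(z))\in[0,\lambda).$$

**Definition 3.2.** The tree $T_R(S)$ is built from the root down. At node $v$, start with $z=v$. While $z$ is a comparison, append 1 to it if $\hat f_z(S)>\xi_z$, and append 0 otherwise. The resulting address is the *decision* at $v$. If it is $v0$, then $v$ is a leaf with the majority label of $S_v$, ties going to 0. If it is $v1\sigma$, then $v$ splits by $\sigma$ and has children $v1\sigma0$ and $v1\sigma1$.

The algorithm must also track decisions that are nearly taken. At a comparison $z$, call the bit 1 *$\kappa$-plausible* if $f_z(S)\ge\xi_z-\kappa$. Call the bit 0 *$\kappa$-plausible* if $f_z(S)\le\xi_z+\kappa$. An address is *$\kappa$-live* for $S$ if each of its bits that follows a comparison is $\kappa$-plausible. All decisions of $T_R(S)$ are $\eta$-live.

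**Lemma 3.3.** *Let $|S|\le n$ and fix any seed. If $v1\sigma$ is $3\eta$-live, then*

$$G(S_v,\sigma)\ge\max\{G^*(S_v)-\beta/4,\ \alpha/4\}.$$

*Every $3\eta$-live address has at most $h$ complete segments and fewer than $H$ bits. Moreover, $T_R(S)$ is $(\alpha,\beta)$-feasible.*

A *fork* is a $3\eta$-live comparison at which both bits are $3\eta$-plausible. The live addresses matched by one example form a branching process with fewer than $H$ generations. We chose $\eta$ so that each address branches with probability well below $1/H$, which keeps the process thin.

**Lemma 3.4.** *Fix an example $x$ and a dataset $S$ with $|S|\le n$. With probability at least $1-\delta/(N(n+1))$ over the seed, $x$ matches fewer than $W$ forks.*

## 4. Dynamic History-Independent Decision Trees

Our main algorithmic result is the following.

**Theorem 4.1.** *There is an algorithm that, for every seed, maintains $T_R(S)$ explicitly with query time $O(\alpha^{-1}\log n)$. For every sequence of $N$ updates fixed in advance, with probability at least $1-\delta$ all updates take time*

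$$O\big(d\,\alpha^{-2}\beta^{-1}\ell^{11}\big).$$

We have not optimized the power of $\ell$. We first describe the data structure with an amortized update procedure, and then make the bound worst-case. Let $\epsilon=\eta/24$.

### 4.1. Blocks

Following an idea of Bressan et al. (2023), we rebuild nodes of similar size together. The procedure $\mathrm{Build}(v,S_v)$ creates a *block* $B$ with root $v$, *base* $S_v$, and size $m(B)=|S_v|$.

Starting from $v$, the procedure explores addresses. It follows every bit that is $2\eta$-plausible for the base, and both sides of every split that it reaches. It stops at node addresses $u\ne v$ with $|S_u|\le m(B)/2$. These are the *ports* of $B$, and a nested block is built recursively at each of them. The other explored node addresses, including $v$, are the *inner nodes* of $B$.

The block stores the following.

- A trie of its explored addresses, with their keys and offsets.
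- Its base, and an append-only *log* of the later updates that match $v$. The length of the log is the *age* of $B$.
- For each inner node $u$ and each feature, a balanced search tree on the current $S_u$, with subtree counts and label sums.
- For each inner node, a record holding its current decision and pointing to the two children selected by that decision.

**Lemma 4.2.** *Let $B$ have root $v$ and age at most $2\epsilon\,m(B)$, and suppose that its base and log define $S_v$. Then the decision for $S$ at each inner node of $B$ is an explored address. If $v$ is $3\eta$-live for $S$, then so is every address explored by $B$.*

Thus, while blocks are young, a change of decision only redirects two pointers. Lemma 3.4 limits the cost of keeping the alternatives up to date.

### 4.2. The Update Procedures

Algorithm 1 has two update procedures. Lazy rebuilds a block as soon as it is too old, which is efficient in the amortized sense. Update runs on the *main structure*, which is the one that answers queries. It gives each block a background *job* that prepares a replacement.

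The jobs use Lazy. If they used Update, they would start jobs of their own, and the cost could double at each level of nesting. An amortized bound suffices for a job, because it only has to catch up once before its block becomes too old.

**Algorithm 1.** Here $B$ is a block with root $v$, $o$ is an update matching $v$, and the budget $\tau$ is set in Appendix C.2.

```
Push(B, o, P):
    apply o to the search trees of the inner nodes of B that it matches
    call P(B', o) on the block B' at each port of B that it matches
    recompute the decisions and pointers of those inner nodes

Lazy(B, o):
    append o to the log of B
    if age(B) > ε·m(B): replace B by Build(v, base + log)
    else: Push(B, o, Lazy)

Update(B, o):
    append o to the log of B
    if B has no job, create the following one:
        compute B* = Build(v, base + current log),
        then call Lazy(B*, o') on each later entry o' of the log of B
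    run the job for τ steps, or until it has caught up with the log
    if age(B) > 2ε·m(B): run the job until it has caught up       (*)
    if the job has caught up: replace B by B*
    else: Push(B, o, Update)
```

The main structure starts as one block with an empty base. Every update is passed to Update on the top block. Replacing a block discards the blocks nested in it, together with their jobs. Line $(*)$ makes the algorithm correct for every seed. We show that, with probability at least $1-\delta$, it never does any work.

## 5. Lower Bounds

We now count only *writes*, that is, creations and modifications of records. All other computation is free, and memory initially holds no records.

**Theorem 5.1.** *For every $\gamma>0$ there are constants $0<\beta<\alpha<1$ such that the following holds for infinitely many $n$, with $d=O(\log n)$ and $U=n^{O(1)}$. Consider any deterministic history-independent algorithm that maintains an explicit $(\alpha,\beta)$-feasible tree on datasets of size at most $n$. On some sequence of $O(n)$ updates, it makes an average of $\Omega(n^{1/3-\gamma})$ writes per update.*

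Making the root alternate between two splits would prove nothing, since the algorithm could keep both trees. We need many alternatives at once, and we must find them knowing only that the algorithm's trees are feasible.

The construction has two parts. At the top, a feasible tree selects one of $Q\approx n^{1/3}$ paths, and control examples can rule out individual choices. At the bottom, it must contain $Q^2$ parent–child pairs of nodes. In each pair, the parent's threshold is determined by two examples common to all paths, and the child's threshold identifies the selected path.

We draw the common examples at random. Brouwer's theorem gives a setting of the controls under which all $Q$ paths are equally likely. This step is inspired by the topological lower bounds for list replicability (Chase et al., 2023; Dixon et al., 2023). By concentration of measure, a random dataset is then likely to be within $\tilde O(Q)$ updates of a dataset that selects any given path. Visiting all the paths takes $\tilde O(Q^2)$ updates and forces $\Omega(Q^3)$ writes.

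The theorem has two further consequences. First, Theorem 4.1 cannot be extended to adversaries that know the seed, since fixing the seed makes the algorithm deterministic. Second, the exact greedy tree with gain threshold $\alpha$ is feasible, so the bound applies to it under any deterministic tie-breaking rule. Bressan and Sozio (2024) conjectured that this tree is hard to maintain on unweighted examples. Theorem 5.1 confirms this for deterministic algorithms with explicit trees.

## 6. Extensions

**Regression.** Lemma 2.1 and its proof hold for labels in $[0,1]$, in which case $G$ is twice the reduction in variance. Gains can still be computed from counts and label sums. Sections 3 and 4 use no other property of $G$. Theorem 4.1 therefore holds for regression with fixed-point labels of $O(\ell)$ bits and mean labels at the leaves.

**Bounded depth.** To impose a maximum depth, allow only the bit 0 at node addresses of that depth. This only removes live addresses and forks, so the time bounds are unchanged. Feasibility holds at all shallower nodes.

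## 7. Conclusions and Open Problems

For explicit feasible trees, any two of polylogarithmic update time per feature, determinism, and history independence can be achieved, but all three cannot. We do not know the right exponent in Theorem 5.1, or whether a polynomial bound holds for trees that are represented only implicitly. Our algorithm also keeps deleted examples in its bases and logs for some time. It remains open whether the whole memory can be made history-independent with a comparable worst-case update time.

## References

Bernstein, A., Forster, S., and Henzinger, M. A deamortization approach for dynamic spanner and dynamic maximal matching. In *Proc. of SODA*, 2019.

Bressan, M., Damay, G., and Sozio, M. Fully-dynamic decision trees. In *Proc. of AAAI*, 2023.

Bressan, M. and Sozio, M. Fully-dynamic approximate decision trees with worst-case update time guarantees. In *Proc. of ICML*, 2024.

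Brophy, J. and Lowd, D. Machine unlearning for random forests. In *Proc. of ICML*, 2021.

Censor-Hillel, K., Haramaty, E., and Karnin, Z. Optimal dynamic distributed MIS. In *Proc. of PODC*, 2016.

Chase, Z., Moran, S., and Yehudayoff, A. Stability and replicability in learning. In *Proc. of FOCS*, 2023.

Dixon, P., Pavan, A., Vander Woude, J., and Vinodchandran, N. V. List and certificate complexities in replicable learning. In *Proc. of NeurIPS*, 2023.

Hara, S. and Yoshida, Y. Average sensitivity of decision tree learning. In *Proc. of ICLR*, 2023.

Impagliazzo, R., Lei, R., Pitassi, T., and Sorrell, J. Reproducibility in learning. In *Proc. of STOC*, 2022.

Kaplan, H., Kohen, R., Mansour, Y., Nissim, K., and Stemmer, U. Machine unlearning as private retroactive algorithms. arXiv:2609.05329, 2026.

McDiarmid, C. On the method of bounded differences. In *Surveys in Combinatorics*, 1989.

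Micciancio, D. Oblivious data structures: applications to cryptography. In *Proc. of STOC*, 1997.

Naor, M. and Teague, V. Anti-persistence: history independent data structures. In *Proc. of STOC*, 2001.

Overmars, M. H. *The Design of Dynamic Data Structures*. Springer, 1983.

Schelter, S., Grafberger, S., and Dunning, T. HedgeCut: maintaining randomised trees for low-latency machine unlearning. In *Proc. of SIGMOD*, 2021.

Utgoff, P. E. Incremental induction of decision trees. *Machine Learning*, 4:161–186, 1989.

Wang, S., Shen, Z., Qiao, X., Zhang, T., and Zhang, M. DynFrs: an efficient framework for machine unlearning in random forest. In *Proc. of ICLR*, 2025.

## A. Proof of Lemma 2.1

Both $\Phi(S)$ and $\Phi(S,\sigma)$ are minima of sums that have one term in $[0,1]$ per example. An insertion therefore increases each of them by an amount in $[0,1]$, and changes $\Gamma$ by at most 2. Next,

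$$|S|\big(G(S,\sigma)-G(S',\sigma)\big)=\Gamma(S,\sigma)-\Gamma(S',\sigma)+(|S'|-|S|)\,G(S',\sigma).$$

Since $0\le G\le1/2$, part 1 follows.

For part 2, the sums that define $\Phi(S,\sigma)$ and $\Phi(S,\sigma')$ differ in $k$ terms, so their minima differ by at most $k$. The last claim follows by taking $\sigma'$ to be a constant function, which has gain 0. ∎

## B. Proofs for Section 3

### B.1. Proof of Lemma 3.1

The upper bound and the case $S=\emptyset$ are immediate. Take a split in $\mathcal S_\pi$ with threshold $t$, and suppose that $r$ examples lie below $t$. Let $i=s\lfloor r/s\rfloor$. Let $t'=a_i+1$ if $i>0$, and $t'=0$ otherwise. Then $t'\le t$, and at most $r-i\le s-1<\eta|S|/2$ values lie in $[t',t)$.

Let $t''$ be the larger of $t'$ and the smallest threshold of this feature in $\mathcal S_\pi$. Then $t'\le t''\le t$, and $t''$ is among the thresholds that define $\hat M_\pi$. By Lemma 2.1, the gains at $t$ and $t''$ differ by at most $\eta$. ∎

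### B.2. Proof of Lemma 3.3

We have $M_\pi=\max(M_{\pi0},M_{\pi1})$, $0\le\xi_z<\lambda$, and $3\eta\le\lambda$. Hence a $3\eta$-plausible bit $b$ at $v1\pi$ satisfies $M_{\pi b}(S_v)\ge M_\pi(S_v)-2\lambda$. Summing over the $w$ bits of $\sigma$ gives

$$G(S_v,\sigma)\ge G^*(S_v)-2w\lambda\ge G^*(S_v)-\beta/4 .$$

The bit 1 is plausible at $v$, so $G^*(S_v)\ge\alpha/2-\lambda$. Therefore $G(S_v,\sigma)\ge\alpha/2-(2w+1)\lambda\ge\alpha/4$.

By Lemma 2.1, both sides of $\sigma$ are nonempty and have at most $(1-\alpha/8)|S_v|$ examples. A live address thus has at most $h$ complete segments, and at most $h(w+2)+w+1<H$ bits.

Finally, let $v$ be a node of $T_R(S)$. If $G^*(S_v)\ge\alpha$, then $\hat f_v\ge\alpha/2-\eta>\lambda$, so $v$ is internal and the gain bound above applies. If $G^*(S_v)=0$, then $\hat f_v<0$, so $v$ is a leaf. ∎

### B.3. Proof of Lemma 3.4

Let $\mathcal L_s$ be the set of $3\eta$-live addresses of length $s$ that $x$ matches. A member of $\mathcal L_s$ has two extensions in $\mathcal L_{s+1}$ only if it is a fork, because $x$ lies on just one side of any split.

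Reveal the pairs $(\varphi_s,\psi_s)$ in order of $s$. The set $\mathcal L_s$ and its keys are determined before step $s$. Stop before step $s$ if $W$ forks have been found, or if two members of $\mathcal L_s$ have the same key. If we have not stopped, then $|\mathcal L_s|\le W$. The values of $\varphi_s$ and $\psi_s$ at the keys of $\mathcal L_s$ are then independent and uniform.

Siblings have distinct keys. Two other members of $\mathcal L_{s+1}$ can collide only if the values of $\varphi_s$ at their parents' keys differ by $0$ or $\pm1$. Summing over pairs and steps, we stop because of a collision with probability at most $2HW^2/p$.

A comparison $z\in\mathcal L_s$ is a fork exactly when $|\xi_z-f_z(S)|\le3\eta$. The margin $f_z(S)$ is determined by $z$ and $S$. Given all earlier trials, this event therefore has probability at most $6\eta/\lambda+1/p\le0.16/H$. There are at most $HW$ trials, so the probability of finding $W$ forks is at most

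$$\binom{HW}{W}\Big(\frac{0.16}{H}\Big)^W\le(0.16\,e)^W\le2^{-W}.$$

By the choice of $W$ and $p$, we have $2^{-W}+2HW^2/p\le\delta/(N(n+1))$. ∎

## C. Proofs for Section 4

### C.1. Proof of Lemma 4.2

Let $m=m(B)$. If $m=0$, the log is empty and no margin has changed. Otherwise, each inner node has more than $m/2$ examples of the base and has received at most $2\epsilon m$ updates. By Lemma 2.1, each gain at that node has changed by at most $12\epsilon$. Each margin has therefore changed by at most $24\epsilon=\eta$.

The bits of a decision for $S$ are $\eta$-plausible for $S$. They are thus $2\eta$-plausible for the base, and were explored. Conversely, every explored bit is $2\eta$-plausible for the base, and thus $3\eta$-plausible for $S$. ∎

### C.2. Proof of Theorem 4.1

Let $S^t$ be the dataset after update $t$, and let $x_t$ be the example that this update inserts or deletes.

**Correctness.** Lazy leaves every block with age at most $\epsilon m(B)$. Because of line $(*)$, Update leaves every block with age at most $2\epsilon m(B)$. In particular, Push is only called on blocks that satisfy Lemma 4.2, so the children of any recomputed decision exist.

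Push passes the update to every matching port, whether or not that port is in use. A block is replaced only by a structure that has processed its entire log. The data and decisions at unmatched nodes do not change. By induction, after update $t$ every record of the main structure holds the decision for $S^t$. The tree reachable from the root is therefore $T_R(S^t)$, and its height is at most $h$.

**Nesting depth.** Let $B'$ be the block at a port $u$ of $B$. Between updates,

$$(1-2\epsilon)\,m(B')\le|S_u|\le(1/2+2\epsilon)\,m(B).$$

Hence $m(B')\le\frac23m(B)$. The nesting depth is at most some $L=O(\log n)$, both in the main structure and within each job.

**The good event.** By Lemma 3.4 and a union bound, the following holds with probability at least $1-\delta$. For every $t\le N$, each $x\in S^t\cup\{x_t\}$ matches fewer than $W$ forks of $S^t$. Assume this from now on.

The $3\eta$-live addresses that such an $x$ matches form a trie with at most $W$ leaves. There are thus at most $HW$ of them, and any prefix-free subset has at most $W$ members.

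We claim that every address visited or built on behalf of update $t$ is $3\eta$-live for $S^t$. In the main structure, this follows by applying Lemma 4.2 from the top block down. In particular, it holds for the root of every block that logs update $t$. A job may process that update much later, but it does so on its own copy of $S^t_v$. The same top-down argument therefore applies within the job. Finally, Build follows only bits that are $2\eta$-plausible for the dataset it receives. This proves the claim.

The roots of the blocks at one nesting depth are prefix-free. Hence an update reaches at most $WL$ blocks of the main structure, and at most $WL$ blocks within any one job.

**Cost of Push.** A grid has at most $\min(|S_u|,2/\eta)$ thresholds. The search trees give each threshold and its gain in time $O(\ell)$. Each of the $w+1$ comparisons scans the grids and evaluates at most $2d$ further splits. A decision therefore takes time $O(d\ell/\eta)$, and also time $O(d\ell(|S_u|+1))$. Excluding rebuilds and jobs, one update costs $O(HWd\ell/\eta)$ in one structure.

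**Cost of Build.** An explored address $z$ costs $O(d\ell(|S_z|+1))$. This covers building the search trees, computing the decision, scanning them for the exact margin, partitioning the examples, and evaluating two polynomials.

Unless the base is empty, each explored $S_z$ is nonempty, by Lemmas 3.3 and 2.1. Each example matches at most $HW$ explored addresses, including those of nested blocks. The base and the log can be merged by sorting. Rebuilding a block of size $m$ and age $k$ therefore costs at most

$$b\,(m+k+1),\qquad\text{for some } b=\Theta(d\ell HW).$$

**Cost of Lazy.** Lazy rebuilds only when $k>\epsilon m$, at a cost of at most $3bk/\epsilon$. Charge $3b/\epsilon$ to each entry of the discarded log. No entry is charged twice, and each update creates at most $WL$ entries. Starting from the output of Build, any $j$ consecutive calls of Lazy thus cost at most $ja$, for some $a=O(WLb/\epsilon)$. This bound includes the cost of Push.

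**Jobs finish in time.** This step adapts background rebuilding (Overmars, 1983). Set $\tau=a+4b/\epsilon$. A block of size $m$ enters the main structure with no job and with some age $k_0\le\epsilon m$. Its job starts at the first update that it receives. After it has received $j\ge1$ updates, the total work requested of the job is at most

$$b(m+k_0+2)+ja\le2b(m+1)+ja .$$

The condition of line $(*)$ implies $j>\epsilon m$. In that case the work is at most $4bj/\epsilon+ja=j\tau$.

The job used all $\tau$ steps at each of the previous $j-1$ updates, since otherwise the block would have been replaced. It therefore catches up within the $\tau$ steps of the current update, and line $(*)$ does no work.

**Total.** An update advances at most $WL$ jobs, so it takes time $O(WL\tau)=O(W^2L^2b/\epsilon)$. We have $W,L=O(\ell)$ and $H=O(\ell^2/\alpha)$. This gives $b=O(d\ell^4/\alpha)$ and $1/\epsilon=O(\ell^3/(\alpha\beta))$, and the stated bound follows. ∎

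## D. Proofs for Section 5

The parameters of this appendix are unrelated to those of Sections 3 and 4.

### D.1. The Datasets

Fix an integer constant $K\ge2$, and let $k$ grow. Set

$$C=100K,\quad \omega=256K^2C^2,\quad \alpha=\frac1\omega,\quad\beta=\frac1{2\omega},\quad Q=K^k,\quad m=Q^2 .$$

There are two integer features, $\mathrm{pos}$ and $\mathrm{val}$, which are 0 unless stated otherwise. For each *level* $i\in[k+1]$ and each $c\in[K]$, there is a binary feature called *gate* $(i,c)$. An example *passes* a gate if that feature equals 1. A dataset has five parts.

1. **Spine.** For $i\in[k+2]$, *group* $i$ has $\mu_i=\omega C^{3k+3-i}$ examples with label $y_i=(3k+3-i)\bmod2$. They pass exactly the gates of levels less than $i$.

2. **Controls.** For $i\le k$ and each word $v\in[K]^{i-1}$, there are $\mu_{i+1}/2$ examples with label $y_{i+1}$. At each level $i'<i$ they pass only gate $(i',v_{i'})$. They pass no gate of a level greater than $i$. The $e$-th of them passes gate $(i,c)$ if and only if $e\le\theta_{v,c}$, where $\theta_{v,c}\in\{0,\dots,\mu_{i+1}/2\}$ is a parameter.

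3. **Tour.** Traverse a complete $K$-ary tree of height $2k$ depth-first, listing each internal vertex at all $K+1$ of its visits and each leaf once. If the $t$-th entry has height $i$, add $\omega C^i$ examples with $\mathrm{pos}=t$ and label $i\bmod2$. They pass all gates.

4. **Common pairs.** For $j\in[m]$, add two examples at the position of the $j$-th leaf. Their values of $(\mathrm{val},\text{label})$ are $(a_j,0)$ and $(a_j+1,1)$, where $a_j\in I_j$ is a parameter. They pass all gates.

5. **Private pairs.** For $q\in[K]^k$ and $j\in[m]$, add two examples at the position of the $j$-th leaf, with $(b_{q,j},1)$ and $(b_{q,j}+1,0)$. At each level $i\le k$ they pass only gate $(i,q_i)$. They pass all gates of level $k+1$.

The number $n$ of examples does not depend on the parameters, and $n=\Theta(C^{3k})$. The sets $I_j$ are disjoint intervals of $n^3$ positive integers each. The $b_{q,j}$ are fixed distinct integers larger than every possible $a_j+1$. Thus $d=O(\log n)$ and $U=O(n^4)$ suffice. We call $(\theta,a)$ a *configuration*.

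We will use one size bound twice. Take the part of the tour spent in the subtree of a vertex of height $i$, together with four further examples per leaf. Its size is at most

$$\sum_{e=0}^{i}K^{i-e}(K+1)\,\omega C^e+4K^i\le2K\omega C^i. \tag{1}$$

### D.2. The Shape of a Feasible Tree

Fix a configuration and a feasible tree for it.

**Lemma D.1.** *Starting at the root and always taking the passing side, the first $k+1$ splits are gates $(1,q_1),\dots,(k+1,q_{k+1})$. Moreover, let $i\le k$ and $v=q_1\cdots q_{i-1}$. If $\theta_{v,c}=0$ and $\theta_{v,c'}=\mu_{i+1}/2$ for some $c'$, then $q_i\ne c$.*

*Proof.* We use induction on $i$. Let $S$ be the dataset at the node reached after $i-1$ gates that spell $v$, and write $\mu=\mu_{i+1}$. For $i=k+1$ the word $v$ has no controls, and we put $\theta_{v,c}=0$.

Let the *core* $S^\circ$ consist of:

- group $i$ and the surviving controls of the parent word of $v$, which together are $P\in[C\mu,1.5C\mu]$ examples with label $y_i$;
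- group $i+1$ and the controls of $v$, which together are at most $1.5\mu$ examples with label $y_{i+1}$.

The rest of $S$ consists of later groups, controls of longer words, the tour with the common pairs, and private pairs. Using (1) for the third of these, their total number is at most

$$\frac{\mu}{C-1}+\frac\mu2\sum_{e\ge1}\Big(\frac KC\Big)^e+\frac{\mu}{50}+2mK^{k+1-i}\le\frac\mu{25}.$$

By Lemma 2.1, $|\Gamma(S,\sigma)-\Gamma(S^\circ,\sigma)|\le0.08\mu$ for every split $\sigma$. We evaluate the splits on the core.

Gate $(i,c)$ separates $e=\mu+\theta_{v,c}$ examples with label $y_{i+1}$ from all the others. Since $P/|S^\circ|\ge1-1.5/200$,

$$\Gamma(S^\circ,(i,c))=\frac{2eP^2}{|S^\circ|(|S^\circ|-e)}\in[2e-0.05\mu,\ 2e].$$

A gate of an earlier level leaves groups $i$ and $i+1$ on the same side. Hence $\Phi(S^\circ,\sigma)\ge\mu C/(C+1)$. As $\Phi(S^\circ)\le1.5\mu$, we get $\Gamma(S^\circ,\sigma)\le1.01\mu$. All remaining splits are constant on the core.

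On $S$, therefore, gate $(i,c)$ has $\Gamma$ within $0.13\mu$ of $2\mu+2\theta_{v,c}$. Every split that is not a gate of level $i$ has $\Gamma\le1.1\mu$.

Since $|S|\le2C\mu$, we have $G^*(S)\ge0.9/C>\alpha$. Each split that the lemma excludes falls short of the best by at least $0.7\mu$ in $\Gamma$. In gain, this is at least $0.35/C>\beta$. Feasibility gives both claims. ∎

We call $q=q_1\cdots q_k$ the *word* of the tree.

**Lemma D.2.** *If the word is $q$, then for every $j\in[m]$ the tree has a node with split $\mathrm{val}<a_j+1$ whose child on the side $\mathrm{val}\ge a_j+1$ has split $\mathrm{val}<b_{q,j}+1$.*

*Proof.* Two kinds of examples remain after the $k+1$ gates. The *heavy* ones are group $k+2$ and the tour. The *light* ones are the common pairs and the private pairs of $q$. Regard group $k+2$ as an entry of height $2k+1$ at position 0. The heights of consecutive positions then differ by one, and their heavy labels alternate.

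We first show that every single position becomes a node. Consider a node whose dataset $S$ consists of all remaining examples in an interval of at least two positions. Let $i$ be the largest height in the interval.

If $i\le2k$, the interval lies within the tour of one subtree of height $i$, so $|S|\le2K\omega C^i$ by (1). If $i=2k+1$, the same bound follows by applying (1) to the whole tour. The interval contains two adjacent positions of heights $i$ and $i-1$. Each has at least $\zeta|S|$ heavy examples, where $\zeta=1/(2KC)$.

Let $S^\circ$ be the heavy examples of $S$, and let $\bar y$ be their mean label. Let $D(t)$ be the sum of $y-\bar y$ over those with $\mathrm{pos}<t$. One of the two positions has $|y-\bar y|\ge1/2$, so $D$ jumps there by at least $\zeta|S|/2$. Hence $|D(t)|\ge\zeta|S|/4$ for some $t$. If this threshold divides $S^\circ$ into parts of sizes $n_0$ and $n_1$, then

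$$\Gamma(S^\circ,\mathrm{pos}<t)=2D(t)^2\Big(\frac1{n_0}+\frac1{n_1}\Big)\ge\frac{8D(t)^2}{|S|}\ge\frac{\zeta^2|S|}{2}=\frac{32|S|}{\omega}.$$

There are at most $4|S|/\omega$ light examples. By Lemma 2.1, $G^*(S)\ge24/\omega$, while a split that is constant on $S^\circ$ has gain at most $8/\omega$. Heavy examples differ only in $\mathrm{pos}$ and in their labels. The node must therefore split its interval into two nonempty intervals. By induction, every position becomes a node.

Now take the node of the $j$-th leaf position. In increasing order of $\mathrm{val}$, it has $\omega$ identical examples with label 0, followed by four examples with labels $0,1,1,0$. The split $\mathrm{val}<a_j+1$ is the only one that separates the last three examples from the rest, and it has $\Phi=2/3$.

Every other split, gates included, separates the last zero, one, two, or four examples, and has $\Phi\ge1$. Its gain is smaller by at least $2/(3(\omega+4))>\beta$. Before splitting, $\Phi=2(\omega+2)/(\omega+4)\ge1.9$, so $G^*\ge2.4/(\omega+4)>\alpha$. The split $\mathrm{val}<a_j+1$ is thus forced.

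At the child with labels $1,1,0$, the split $\mathrm{val}<b_{q,j}+1$ has gain $4/9$. Every other split has gain at most $1/9$, so this split is forced too. ∎

### D.3. Configurations Close to Every Word

Fix a deterministic history-independent algorithm. It assigns one tree, and hence one word, to each configuration. The distance between two configurations is the number of coordinates of $(\theta,a)$ in which they differ.

**Lemma D.3.** *There is a product distribution on configurations with the following properties.*

1. *Each $a_j$ is uniform in $I_j$, and each $\theta_{v,c}$ takes at most two values, which are consecutive.*
2. *With probability at least $1/2$, for every word $q\in[K]^k$, the sampled configuration is within distance $r=2\sqrt{m\ln(2Q)}$ of a configuration in the support whose word is $q$.*

*Proof.* Let $\theta$ range over the real box in which $\theta_{v,c}\in[0,\mu_{|v|+2}/2]$. Round each coordinate independently to an adjacent integer, preserving its mean, and draw the $a_j$ independently and uniformly. Let $P_\theta(v)$ be the probability that the resulting word starts with $v$. This is continuous in $\theta$, and $\sum_cP_\theta(vc)=P_\theta(v)$.

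Consider the map that adds $P_\theta(v)/K-P_\theta(vc)$ to each coordinate $\theta_{v,c}$ and clips the result to its range. It is a continuous map from the box to itself, so by Brouwer's theorem it has a fixed point $\theta$.

Suppose that $P_\theta(vc)>P_\theta(v)/K$ for some $v,c$. Then $P_\theta(vc')<P_\theta(v)/K$ for some $c'$. At a fixed point, this forces $\theta_{v,c}$ to be 0 and $\theta_{v,c'}$ to be maximal. Rounding changes neither value. Lemma D.1 then gives $P_\theta(vc)=0$, a contradiction. Hence $P_\theta(vc)=P_\theta(v)/K$ for all $v,c$, and every word has probability exactly $1/Q$.

The distribution has at most $m+2Q\le2m$ independent coordinates. Let $Z_q$ be the distance from a sample to the configurations in the support with word $q$. Changing one coordinate changes $Z_q$ by at most 1. By the bounded differences inequality (McDiarmid, 1989), each of the events $Z_q\ge\mathbb EZ_q+s$ and $Z_q\le\mathbb EZ_q-s$ has probability at most $e^{-s^2/m}$.

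Since $\Pr[Z_q=0]=1/Q$, the lower tail gives $\mathbb EZ_q\le\sqrt{m\ln Q}$. The upper tail then gives $\Pr[Z_q>r]\le1/(2Q)$. A union bound over $q$ completes the proof. ∎

### D.4. Proof of Theorem 5.1

Start by inserting any configuration in the support of this distribution, using $n$ updates. Within the support, changing one coordinate replaces at most two examples, and so takes at most four updates. We delete before inserting, so the size never exceeds $n$.

Let $J=8m+8Qr=O(Q^2\sqrt{\log Q})$. For large $k$ we have $J\le n$ and $r\le m/2$. We perform $\lceil n/J\rceil$ rounds of at most $J$ updates each. If memory holds more than $n^2$ records at the start of a round, then $n^2$ writes have been made during $O(n)$ updates, and we are done. Assume that this does not happen.

**A round.** A random configuration has some threshold $a_j+1$ already stored in a record with probability at most $n^2/n^3<1/2$. By Lemma D.3, there is a configuration $(\theta,a)$ that has no such threshold and is within distance $r$ of every word.

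Move to this configuration, using at most $8m$ updates. Then, for each word $q$, move to a configuration with word $q$ at distance at most $r$, and move back. This takes at most $8r$ updates per word. By history independence, the tree has word $q$ upon arrival, regardless of the route taken.

**Counting writes.** Say that memory *contains* $(q,j)$ if some record with split $\mathrm{val}<a_j+1$ points, on the side $\mathrm{val}\ge a_j+1$, to a record with split $\mathrm{val}<b_{q,j}+1$. Here $a$ is the vector chosen for this round, and the records need not be reachable from the root.

At the start of the round, memory contains no pair $(q,j)$. The configuration visited for $q$ agrees with $a$ in at least $m-r$ coordinates $j$. By Lemma D.2, memory then contains $(q,j)$ for each of them. At least $Q(m-r)\ge Q^3/2$ distinct pairs thus appear during the round.

One write makes at most one new pair appear. Indeed, the thresholds $a_j+1$ and $b_{q,j}+1$ are all distinct. If the written record has a threshold of the first kind, the only candidate pair is determined by it and its child. If it has a threshold of the second kind, that threshold determines $(q,j)$.

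Each round therefore costs at least $Q^3/2$ writes. The whole sequence has at most $2J\lceil n/J\rceil=O(n)$ updates. The average number of writes per update is at least

$$\frac{Q^3}{4J}=\Omega\Big(\frac{Q}{\sqrt{\log Q}}\Big).$$

Finally, $n=\Theta(C^{3k})$ gives $Q=\Theta(n^{c})$ with $c=\frac{\log K}{3\log(100K)}$. Choosing $K$ so large that $c>1/3-\gamma$ proves the theorem. ∎
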